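# Sharp Residual and Error Bounds for the Regularized Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

An outer step of the regularized conjugate gradient method of Bai and Zhang applies $m$ conjugate gradient steps to a symmetric positive definite system shifted by $\nu$. We study the worst reduction factors of the Euclidean residual and error in one outer step, in exact arithmetic, over all matrices with spectrum in $[\mu,L]$. For $\nu>0$, the residual factor is found in closed form. It equals the factor $\nu/(\nu+\mu)$ of exact inner solves if and only if $m$ reaches an explicit threshold. The error factor is less than one for all $m\ge1$ and $\nu\ge0$. Its distance from one is determined up to absolute constants for all parameters, and with its exact leading constant as $L/(\mu m^2)\to\infty$. For large $m$ and $L/\mu\ge m^2$, the asymptotically best shift for the residual is also identified.

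**Key words:** Conjugate gradient method, Regularization, Inner/outer iteration, Worst-case convergence factor, Gauss quadrature.

## 1. Introduction

Denote by $\|\cdot\|$ the Euclidean norm of $\mathbb R^n$. We consider the system of linear equations
$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n, \tag{1}$$
where $A$ is *symmetric positive definite* (SPD) with spectrum in an interval $[\mu,L]$, $0<\mu<L$. Its solution is written $x^*$.

For ill-conditioned $A$, Bai and Zhang [2] proposed the *regularized conjugate gradient* (RCG) method. It obtains $x^{(k+1)}$ by applying $m$ steps of the *conjugate gradient* (CG) method [9], started at $x^{(k)}$, to $(\nu I+A)x=\nu x^{(k)}+b$. With exact inner solves this is Riley's iteration [11], a case of the proximal point method [12]. Put
$$\alpha=\nu+\mu,\quad \beta=\nu+L,\quad \kappa=\frac L\mu,\quad K=\frac\beta\alpha,\quad P=\frac\nu\alpha,\quad \rho=\frac{\sqrt K-1}{\sqrt K+1},\quad \tau=\ln\frac1\rho .$$
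In terms of these data, the main theorem of [2], Theorem 3.1, bounds the reduction factors of the residual and of the error in one outer step by
$$\delta_{\rm BZ}=P+\frac{2L}{\beta}\sqrt K\rho^m\qquad\text{and}\qquad\theta_{\rm BZ}=P+\frac{2L}{\alpha}\sqrt K\rho^m, \tag{2}$$
respectively. Both bounds always exceed $P$, the factor of exact inner solves. For fixed $\nu>0$ and $L$, the number of inner steps needed to bring them below one tends to infinity as $\mu\to0$.

In this paper we study the smallest constants $\delta_*$ and $\theta_*$ that can replace those in (2). We prove the following.

- For all $\nu>0$ and $m\ge1$, $\delta_*$ is an explicit elementary function of $P$, $K$ and $m$. It equals $P$ exactly when $m$ reaches a threshold, which is $\frac14\sqrt K\ln K+O(\sqrt K)$ for $\nu\ge\mu$ and large $K$ (Theorem 3.1).
- For all $\nu\ge0$ and $m\ge1$, we have $\theta_*<1$ and, up to absolute constant factors,
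$$\frac1{1-\theta_*}\asymp 1+\frac\nu\mu+\frac{\kappa}{m^2}\min\Big\{m,\ \ln\Big(3+\frac\kappa{m^2}\Big)\Big\}.$$
As $\kappa/m^2\to\infty$, we obtain an asymptotic equality for $1-\theta_*$, uniform in $\nu$ and $m$ (Theorem 4.1).
- For $\nu>0$, $\theta_*$ also equals $P$ after finitely many inner steps. For $K\ge2$ and $\nu/\mu\to\infty$, the least such number is asymptotic to $\tau^{-1}\ln(\nu/\mu)$ (Theorem 4.2).

Inner/outer iterations are usually analysed by treating the inner error as a perturbation, as in [2, 7]. For the unshifted CG method, Hestenes and Stiefel [9] proved that the Euclidean error decreases (see also [13]), and Greenbaum [8] proved that the polynomial bound in the $A$-norm is attained. Quadrature gives a posteriori error bounds [5, 6], and Chen and Persson [3] recently obtained optimal comparisons of the Lanczos error with the best Krylov approximation. Dereziński, Nakatsukasa and Rebrova [4] bound the backward error of a single shifted CG solve, using a shift of the same order as the one in our Theorem 3.2. We are not aware of an earlier determination of $\delta_*$ for $\nu>0$, or of the order of $1-\theta_*$.

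Our tools are classical: Gauss and Gauss–Lobatto quadrature [6], extremal examples built on alternation points as in [8], and the Bernstein–Szegő polynomials [1, 14]. All results assume exact arithmetic and concern the worst single outer step. We do not obtain a closed form for $\theta_*$, and we do not treat the preconditioned method of [2].

## 2. The Regularized Conjugate Gradient Method

One outer step can be written in correction form as follows.

**Method 2.1.** (One outer step of the RCG method).

1. Given $x$, compute $r=b-Ax$.
2. Apply $m$ CG steps to $(\nu I+A)d=r$, starting from $d=0$. Stop earlier only if the exact solution is found.
3. Set $x_+=x+d$.

Write $e=x^*-x$, $e_+=x^*-x_+$ and $r_+=b-Ax_+$, and define
$$\delta_*=\sup\frac{\|r_+\|}{\|r\|},\qquad \theta_*=\sup\frac{\|e_+\|}{\|e\|}.$$
The suprema are over all $n$, all symmetric $A$ with spectrum in $[\mu,L]$, and all $r\ne0$. All our examples can be taken with extreme eigenvalues exactly $\mu$ and $L$. If the number of inner steps varies, as it does in [2], the bounds apply to each outer step with its own $m$.

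If the Krylov space of $A$ and $r$ has dimension at most $m$, then $r_+=\nu(\nu I+A)^{-1}r$ and $e_+=\nu(\nu I+A)^{-1}e$. Both ratios are then at most $P$, with equality when $Ar=\mu r$. Hence
$$\delta_*\ge P,\qquad \theta_*\ge P. \tag{3}$$
We call all other steps *truncated*. For a function $g$ of the variable $\lambda$, we write $\mathcal I[g]=r^Tg(A)r$. The first lemma collects standard facts.

**Lemma 2.1.** [6, 10, 14] *For a truncated step, let $J$ be the $m\times m$ Lanczos matrix of $A$ and $r$. Its eigenvalues, the Ritz values, satisfy $\mu<\xi_1<\dots<\xi_m<L$, and the following hold.*

*(a) There are weights $w_j>0$ such that $\mathcal Q[g]=\sum_jw_jg(\xi_j)$ equals $\mathcal I[g]$ for all polynomials of degree at most $2m-1$.*

*(b) We have $d=q(A)r$, where*
$$p(\lambda)=\prod_{j=1}^m\frac{\xi_j-\lambda}{\xi_j+\nu}=1-(\lambda+\nu)q(\lambda).$$
*Moreover, $\mathcal I[pg]=0$ whenever $\deg g<m$, and $p$ minimizes $\mathcal I[g^2/(\lambda+\nu)]$ subject to $\deg g\le m$ and $g(-\nu)=1$.*

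*(c) The orthonormal polynomials $\varphi_0,\dots,\varphi_{m-1}$ of $\mathcal I$ obey the three-term recurrence given by $J$. The $j$-th smallest zero of $\varphi_l$ is at least $\xi_j$, and*
$$\Big(\sum_{l\le k}\varphi_l(0)^2\Big)^{-1}=\min\{\mathcal I[g^2]:\ \deg g\le k,\ g(0)=1\},\qquad k<m.$$

The next lemma produces steps with prescribed Ritz values.

**Lemma 2.2.** *Let $\mu=\lambda_0<\xi_1<\lambda_1<\dots<\xi_m<\lambda_m=L$. Define $p$ from these $\xi_j$ as above, and let $\omega(\lambda)=\prod_{i=0}^m(\lambda-\lambda_i)$. If $A=\operatorname{diag}(\lambda_0,\dots,\lambda_m)$ and $r_i^2=1/|p(\lambda_i)\omega'(\lambda_i)|$, then the step is truncated and its Ritz values are the $\xi_j$.*

*Proof.* The Krylov space has dimension $m+1$. By interlacing, all the numbers $p(\lambda_i)\omega'(\lambda_i)$ have the same sign. Thus $\mathcal I[pg]=\pm\sum_i g(\lambda_i)/\omega'(\lambda_i)$. This is an $m$-th divided difference, so it vanishes for $\deg g<m$. Hence $p$ is the $m$-th orthogonal polynomial of $\mathcal I$. $\square$

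## 3. Convergence Analysis of the Residual

In this section $\nu>0$. We write $t=\lambda+\nu$ and $t_j=\xi_j+\nu$. The first lemma reduces the nonlinear step to an inequality for one fixed polynomial.

**Lemma 3.1.** *Let $C$ be a real polynomial with $\deg C<m$ and $C(0)=1$. Every truncated step satisfies*
$$\|r_+\|^2\le\sum_{j=1}^m w_j\,\frac{(t_j-\alpha)(\beta-t_j)C(t_j)^2+\nu^2}{t_j^2}. \tag{4}$$
*Equality holds if each eigenvalue of $A$ is $\mu$, $L$, or a zero of $u(\lambda)=(C(\lambda+\nu)-p(\lambda))/(\lambda+\nu)$.*

*Proof.* We have $r_+=p(A)r+\nu q(A)r$ and $\mathcal I[pq]=0$. Since $q(\xi_j)=1/t_j$,
$$\|r_+\|^2=\mathcal I[p^2]+\nu^2\mathcal Q[q^2]=\mathcal I[p^2]+\nu^2\sum_j w_j/t_j^2 .$$
The function $u$ is a polynomial of degree $m-1$ whose leading coefficient is opposite to that of $p$. Therefore $g=p^2+(\lambda-\mu)(L-\lambda)u^2$ has degree at most $2m-1$, and
$$\mathcal I[p^2]\le\mathcal I[g]=\mathcal Q[g],$$
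with equality in the stated case. Substituting $p(\xi_j)=0$ and $u(\xi_j)=C(t_j)/t_j$ gives (4). $\square$

For $\delta\ge P$, define $\gamma_\pm\ge0$ by
$$\sinh^2\gamma_-=\frac{\beta(\delta\alpha-\nu)}{\nu(\beta-\alpha)},\qquad \sinh^2\gamma_+=\frac{\alpha(\delta\beta+\nu)}{\nu(\beta-\alpha)},$$
so that
$$\cosh^2\gamma_-=\frac{\alpha(\delta\beta-\nu)}{\nu(\beta-\alpha)},\qquad \cosh^2\gamma_+=\frac{\beta(\delta\alpha+\nu)}{\nu(\beta-\alpha)}.$$
Let $\Gamma(\delta)=\gamma_++\gamma_-$. The second lemma is the Bernstein–Szegő construction for the weight arising from (4).

**Lemma 3.2.** *For each $\delta\ge P$ there is a real polynomial $C_\delta$ of degree less than $m$ such that*
$$(t-\alpha)(\beta-t)C_\delta(t)^2\le\delta^2t^2-\nu^2\qquad(\alpha\le t\le\beta), \tag{5}$$
$$C_\delta(0)=\frac{P}{\sqrt K}\cosh\big(\Gamma(\delta)+(m-1)\tau\big). \tag{6}$$
*If $\delta>P$, equality holds in (5) at $m$ points of $(\alpha,\beta)$ at which $C_\delta$ alternates in sign.*

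*Proof.* Let $t(z)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4(z+z^{-1})$, so that $t(\rho)=0$. Define
$$h_\pm(z)=\tfrac12\Big[\sqrt{\delta\alpha\pm\nu}\,(1+z)+\sqrt{\delta\beta\pm\nu}\,(1-z)\Big],\qquad h=h_+h_- .$$
Multiplying out gives $h_\pm(z)h_\pm(1/z)=\delta t(z)\pm\nu$. Hence $h(z)h(1/z)=\delta^2t(z)^2-\nu^2$.

The Laurent polynomial $z^{-m}h(z)-z^mh(1/z)$ has degree at most $m$ and changes sign under $z\mapsto1/z$. Therefore
$$\frac{\beta-\alpha}{2}\,(z^{-1}-z)\,C_\delta(t(z))=z^{-m}h(z)-z^mh(1/z) \tag{7}$$
defines a real polynomial $C_\delta$ of degree less than $m$. For $z=\exp(i\psi)$ with $0\le\psi\le\pi$, equation (7) reads
$$\sqrt{(t-\alpha)(\beta-t)}\;C_\delta(t)=\sqrt{\delta^2t^2-\nu^2}\,\sin\big(m\psi-\arg h(z)\big).$$
This proves (5).

If $\delta>P$, both $h_\pm$ have positive real part on the unit circle and are real at $z=\pm1$. The phase $m\psi-\arg h$ then runs continuously from $0$ to $m\pi$. The first points at which it takes the values $(j-\frac12)\pi$, $j=1,\dots,m$, are the required alternation points.

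Finally,
$$h_\pm(\rho)=\frac{\sqrt{\beta(\delta\alpha\pm\nu)}+\sqrt{\alpha(\delta\beta\pm\nu)}}{\sqrt\alpha+\sqrt\beta}=\sqrt{\nu\rho}\,\exp(\gamma_\pm). \tag{8}$$
Thus $h(\rho)=\nu\rho\exp(\Gamma)$ and $h(1/\rho)=-\nu^2/h(\rho)$. Since $\frac{\beta-\alpha}2(\rho^{-1}-\rho)=2\sqrt{\alpha\beta}$, setting $z=\rho$ in (7) gives (6). $\square$

These two lemmas determine the residual factor exactly.

**Theorem 3.1.** *Let $\nu>0$ and $m\ge1$, and put*
$$\sigma=\operatorname{arcosh}\frac{\sqrt K}{P}-(m-1)\tau,\qquad \sigma_0=\operatorname{arsinh}\sqrt{\frac{K+1}{K-1}} .$$
*Then*
$$\delta_*=\begin{cases}P,&\sigma\le\sigma_0,\\[2mm] \dfrac{P\coth\sigma}{2K}\sqrt{(K-1)^2\sinh^2\sigma+(K+1)^2},&\sigma>\sigma_0.\end{cases} \tag{9}$$
*The supremum is attained by a matrix of order $m+1$. Moreover, $\delta_*=P$ if and only if*
$$m\ge m_\delta:=1+\frac1\tau\Big(\operatorname{arcosh}\frac{\sqrt K}P-\sigma_0\Big). \tag{10}$$

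*Proof.* The function $\Gamma$ increases continuously and strictly from $\Gamma(P)=\sigma_0$ to infinity. Let $\delta$ be the least number $\ge P$ with $\Gamma(\delta)\ge\sigma$. By (6), $C_\delta(0)\ge1$, so $C=C_\delta/C_\delta(0)$ also satisfies (5). Every fraction in (4) is then at most $\delta^2$. As $\sum_jw_j=\|r\|^2$, we obtain $\delta_*\le\delta$.

If $\sigma\le\sigma_0$, then $\delta=P$, and (3) gives equality.

Suppose that $\sigma>\sigma_0$. Then $\delta>P$, $\Gamma(\delta)=\sigma$ and $C=C_\delta$. Take the alternation points of Lemma 3.2 as $t_1<\dots<t_m$, and put $\xi_j=t_j-\nu$. These numbers define $p$, and hence the polynomial $u$ of Lemma 3.1. The values $u(\xi_j)=C(t_j)/t_j$ alternate in sign, so $u$ has a zero $\lambda_j\in(\xi_j,\xi_{j+1})$ for each $j<m$. Apply Lemma 2.2 with these zeros and with $\lambda_0=\mu$, $\lambda_m=L$. For the resulting step, (4) is an equality and every fraction in it equals $\delta^2$. Thus $\delta_*=\delta$.

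It remains to solve $\Gamma(\delta)=\sigma$. We have
$$\cosh2\gamma_\pm=\frac{2\delta\alpha\beta\pm\nu(\alpha+\beta)}{\nu(\beta-\alpha)}.$$
Adding and subtracting these two identities gives
$$\cosh\sigma\cosh(\gamma_+-\gamma_-)=\frac{2\delta K}{P(K-1)},\qquad \sinh\sigma\sinh(\gamma_+-\gamma_-)=\frac{K+1}{K-1}.$$
Eliminating $\gamma_+-\gamma_-$ yields (9). Condition (10) restates $\sigma\le\sigma_0$. $\square$

For $\nu\ge\mu$ and $K\to\infty$, we have $m_\delta=\frac14\sqrt K\ln K+O(\sqrt K)$. Beyond this point the second term of $\delta_{\rm BZ}$ can be deleted altogether. The threshold stays bounded as $\mu\to0$ with $\nu$ and $L$ fixed.

We now turn to the choice of the shift. For a given large $m$, there is a sharp transition between shifts that allow the residual to grow and shifts that give the factor of exact inner solves.

**Theorem 3.2.** *Let $\nu_0=L\ln^2m/(4m^2)$ and $0<\epsilon<1$. There is an $m_0(\epsilon)$ such that, for $m\ge m_0(\epsilon)$ and $\kappa\ge m^2$:*

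*(a) $\delta_*=P$ whenever $\nu\ge(1+\epsilon)\nu_0$;*

*(b) $\delta_*>1$ whenever $0<\nu\le(1-\epsilon)\nu_0$.*

*Consequently, as $m\to\infty$, uniformly in $\kappa\ge m^2$,*
$$\sup_{\nu>0}(1-\delta_*)=(1+o(1))\frac{4m^2}{\kappa\ln^2m}.$$

*Proof.* We have $\mu/\nu_0\le4/\ln^2m\to0$. Hence, for $\nu=c\nu_0$ with $c>0$ fixed, $\sqrt K=(1+o(1))\,2m/(\sqrt c\ln m)$. Also, $K$ decreases as $\nu$ increases.

In case (a), $P\ge\frac12$ for large $m$. Since $\tau\ge2/\sqrt K$,
$$m_\delta\le1+\tfrac12\sqrt K\ln(4\sqrt K)\le(1+o(1))\,m/\sqrt{1+\epsilon}<m .$$

For (b), suppose that $\delta_*\le1$. The preceding proof gives $\Gamma(1)\ge\sigma$. By (8), $\nu\rho\exp(\Gamma(1))\le6\alpha$, whereas $\nu\rho\exp(\sigma)\ge\sqrt{\alpha\beta}\,\rho^m$. Thus
$$m\tau\ge\ln(\sqrt K/6).$$
At $\nu=(1-\epsilon)\nu_0$ the two sides are $(\sqrt{1-\epsilon}+o(1))\ln m$ and $(1+o(1))\ln m$, so the inequality fails for large $m$. Decreasing $\nu$ lowers the left side and raises the right side. This proves (b).

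The last assertion follows from (a), (b) and $1-\delta_*\le\mu/(\mu+\nu)$, on letting $\epsilon\to0$. $\square$

## 4. Convergence Analysis of the Error

We now allow $\nu\ge0$. For a truncated step, define
$$p_0=p(0),\quad q_0=q(0),\quad \bar p=p/p_0,\quad E=\mathcal I[\bar p^2/\lambda],\quad D=\|e\|^2-\|e_+\|^2,$$
$$S=\sum_j\frac1{\xi_j},\qquad X_j=\frac{w_j}{\xi_j^2},\qquad X=\sum_jX_j .$$
Then $q_0>0$ and $p_0=1-\nu q_0$. For $\nu=0$ we have $q_0=S$.

For $y>0$, $N>0$ and $0<s<\beta$, put
$$G(y)=\frac{y}{1+\sqrt y+2y},\qquad f(s,N)=\frac{1-(1-s/\beta)^N}{s},\qquad \Phi(N)=\frac\mu\alpha\Big[1-\Big(1-\frac1K\Big)^N\Big],$$
and let $f(0,N)=N/\beta$. Note that $\Phi(N)=\mu f(\alpha,N)\le1-P$. The function $G$ is increasing and $G(y)\le y$. The function $f$ is increasing and concave in $N$, and it tends to zero as $N\to0$. For $N\ge1$ it is nonincreasing in $s$, so that
$$\Phi(N)\le\mu f(\nu,N)\le N/\kappa\qquad(N\ge1). \tag{11}$$

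We write $T_k$ and $U_k$ for the Chebyshev polynomials. We also use the Fejér polynomial $F_{k,c}(\lambda)=c\,(1-T_k(1-2\lambda/c))/(2k^2\lambda)$. It has degree $k-1$ and satisfies
$$F_{k,c}(0)=1,\qquad 0\le F_{k,c}(\lambda)\le\min\{1,\ c/(k^2\lambda)\}\quad(0<\lambda\le c). \tag{12}$$

**Lemma 4.1.** *Let $u$ be a real polynomial with $\deg u\le m$ and $u(0)=1$. For a truncated step, $E\le\mathcal I[u^2/\lambda]$ and*
$$D=2q_0E+\sum_jX_j\Big(1-\frac{\nu^2}{(\xi_j+\nu)^2}\Big), \tag{13}$$
$$\|e\|^2\le\Big(\frac1\mu-2u'(0)\Big)E+\sum_jX_j\Big[1+\Big(\frac{\xi_j}\mu-1\Big)u(\xi_j)^2\Big]. \tag{14}$$

*Proof.* The polynomial $(u^2-\bar p^2)/\lambda$ has degree at most $2m-1$, so $\mathcal I[u^2/\lambda]=E+\mathcal Q[u^2/\lambda]$. This proves the first claim. Taking $u=1$ gives $\mathcal I[1/\lambda]=E+\mathcal Q[1/\lambda]$.

Since $(q-q_0)/\lambda$ is a polynomial of degree less than $m$, it follows that
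$$e^Td=\mathcal I[q/\lambda]=q_0E+\mathcal Q[q/\lambda].$$
Now $D=2e^Td-\mathcal Q[q^2]$ and $q(\xi_j)=1/(\xi_j+\nu)$ give (13).

Let $g=(1-\lambda/\mu)u^2$ and $c=-g'(0)=1/\mu-2u'(0)$. Then $(g-1+c\lambda)/\lambda^2$ is a polynomial of degree at most $2m-1$. Since $g\le0$ on $[\mu,L]$,
$$0\ge\mathcal I[g/\lambda^2]=\|e\|^2-cE+\mathcal Q[(g-1)/\lambda^2],$$
which is (14). $\square$

The next lemma bounds the error reduction in terms of the single number $q_0$.

**Lemma 4.2.** *Every truncated step satisfies $\|e_+\|\le(1-G(\mu q_0))\|e\|$.*

*Proof.* Put $y=\mu q_0$ and $a=q_0+\frac12\sqrt{q_0/\mu}$. If $S\le a$, let $u=\bar p$. Otherwise, let $l$ be the largest index with $\sum_{j\ge l}1/\xi_j>a$, and set
$$u(\lambda)=(1-a_0\lambda)\prod_{j>l}(1-\lambda/\xi_j),\qquad a_0=a-\sum_{j>l}1/\xi_j\in[0,1/\xi_l).$$
In both cases $-u'(0)\le a$, and $0\le u(\xi_j)\le\exp(-a\xi_j)$ for every $j$.

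The bracket $c_j$ in (14) therefore satisfies both $c_j\le\xi_j/\mu$ and $c_j\le1+1/(4a\mu)$. Using $1-\nu^2/(\xi+\nu)^2\ge2\xi/(2\xi+\nu)$, we get
$$\frac{2y\,c_j}{1-\nu^2/(\xi_j+\nu)^2}\le2y\Big(c_j+\frac{\nu c_j}{2\xi_j}\Big)\le2y+\frac{q_0}{2a}+\nu q_0\le1+\sqrt y+2y .$$
Also, $2y(1/\mu+2a)=2q_0(1+\sqrt y+2y)$. Comparing (13) and (14) term by term gives $D\ge2G(y)\|e\|^2$. The claim follows from $\sqrt{1-2G}\le1-G$. $\square$

To bound $q_0$ from below, we use a trace inequality.

**Lemma 4.3.** *For a truncated step and $s\ge0$, let $M_j(s)=\sum_{l\le j}\varphi_l(-s)^2$. Then*
$$(L+s)\operatorname{tr}(J+sI)^{-1}\ge1+\sum_{j=1}^{m-1}\coth\Big(\frac14\ln\frac{M_j(s)}{M_{j-1}(s)}\Big).$$

*Proof.* Put $H=J+sI$, index the coordinates by $0,\dots,m-1$, and let
$$v_j=(\varphi_0(-s),\dots,\varphi_j(-s),0,\dots,0)^T.$$
The three-term recurrence gives $(Hv_j)_l=0$ for $l<j$, so the $v_j$ are $H$-orthogonal. With $c_j=v_j^THv_j$ we have $H^{-1}=\sum_jv_jv_j^T/c_j$, and therefore $\operatorname{tr}H^{-1}=\sum_jM_j/c_j$.

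Let $z=\sum_j(-1)^j\sqrt{M_j}\,v_j/c_j$. Then $z^THz=\operatorname{tr}H^{-1}$ and $v_j^THz=(-1)^j\sqrt{M_j}$. Taking differences, with $M_{-1}=0$, gives
$$\varphi_j(-s)(Hz)_j=(-1)^j\big(\sqrt{M_j}+\sqrt{M_{j-1}}\big).$$
Since $\varphi_j(-s)^2=M_j-M_{j-1}>0$, we obtain
$$\|Hz\|^2=\sum_{j=0}^{m-1}\frac{\sqrt{M_j}+\sqrt{M_{j-1}}}{\sqrt{M_j}-\sqrt{M_{j-1}}}.$$
This is the right side of the asserted inequality, and $\|Hz\|^2\le(L+s)z^THz$. $\square$

The last lemma supplies slowly converging examples.

**Lemma 4.4.** *Let $\chi\ge1/m$, and put*
$$N_\chi=m\coth\frac\chi2,\qquad \zeta=\frac{7m^2N_\chi\exp(2m\chi)}{(\kappa-1)^2}.$$
*Then*
$$\theta_*\ge\frac{P+(\mu/\alpha)\max\{(1-1/K)^{N_\chi},\ \rho^m\}}{\sqrt{1+\zeta}} .$$

*Proof.* Let $v(\lambda)$ be the affine function with $v(\mu)=v_0=\cosh\chi$ and $v(L)=-1$. Apply Lemma 2.2 with the points defined by
$$v(\xi_j)=\cos\frac{(2j-1)\pi}{2m},\qquad v(\lambda_i)=v_i=\cos\frac{i\pi}m\qquad(1\le i,j\le m).$$
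Then $p$ is a multiple of $T_m(v)$, and $\omega$ is a multiple of $W(v)=(v-v_0)(1+v)U_{m-1}(v)$. Direct differentiation gives
$$|W'(v_0)|=\coth(\chi/2)\sinh m\chi,\qquad |W'(v_m)|=m(v_0+1),$$
and $|W'(v_i)|=m(v_0-v_i)/(1-v_i)$ for $0<i<m$. Thus $|W'(v_i)|\ge m$ and $|T_m(v_i)|=1$ for $i\ge1$, so that
$$r_i^2/r_0^2\le\exp(2m\chi)\coth(\chi/2)/(4m).$$

Next, $\lambda_i>\xi_i$ and $\lambda_i-\mu\ge(L-\mu)\tanh^2(\chi/2)$ for $i\ge1$. Logarithmic differentiation of $T_m(v(\lambda))$ at $\mu$ gives
$$\sum_j\frac1{\xi_j-\mu}=\frac{N_\chi\tanh m\chi}{L-\mu}\le\frac{N_\chi}{L-\mu}. \tag{15}$$
Hence $\sum_{i\ge1}\lambda_i^{-2}\le N_\chi\coth^2(\chi/2)/(L-\mu)^2$. Since $e_i=r_i/\lambda_i$ and $\coth(\chi/2)\le3m$, we obtain $\|e\|^2\le(1+\zeta)e_0^2$.

The step multiplies the component $e_0$ by $1-\mu q(\mu)=P+(\mu/\alpha)p(\mu)$. It remains to bound $p(\mu)$ from below in two ways.

First, $\ln(1+\alpha s)/s$ decreases in $s$, and $1/(\xi_j-\mu)\ge1/(L-\mu)$. So (15) yields
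$$-\ln p(\mu)=\sum_j\ln\Big(1+\frac\alpha{\xi_j-\mu}\Big)\le N_\chi\ln\frac\beta{L-\mu},$$
that is, $p(\mu)\ge(1-1/K)^{N_\chi}$.

Second, $\cosh^2(\tau/2)=\beta/(L-\mu)$, and so
$$1+v(-\nu)=2\cosh^2(\chi/2)\cosh^2(\tau/2)\le1+\cosh(\chi+\tau).$$
Therefore $p(\mu)\ge\cosh m\chi/\cosh m(\chi+\tau)\ge\rho^m$. $\square$

We can now state the main result on the error.

**Theorem 4.1.** *Let $\nu\ge0$ and $m\ge1$, and put*
$$\Lambda=\ln\Big(3+\frac\kappa{m^2}\Big),\qquad N=m\coth\frac\Lambda{4m}.$$
*Then:*

*(a) $\theta_*\le1-G(\Phi(m))<1$.*

*(b) There are absolute constants $c_1,c_2>0$ such that $c_1\Phi(N)\le1-\theta_*\le c_2\Phi(N)$. Equivalently, up to absolute constant factors,*
$$\frac1{1-\theta_*}\asymp1+\frac\nu\mu+\frac\kappa{m^2}\min\{m,\Lambda\}.$$

*(c) As $\Lambda\to\infty$, uniformly in all parameters,*
$$1-\theta_*=\Big(1+O\Big(\frac{\ln\Lambda}\Lambda\Big)\Big)\,\frac{\mu}{\mu+\nu}\Big[1-\Big(1-\frac1K\Big)^N\Big].$$

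*Proof.* A step that is not truncated has ratio at most $P$, and so satisfies all the upper bounds on $\theta_*$ below. For a truncated step, $\xi_j\le L$ gives $q_0\ge f(\nu,m)$. Part (a) now follows from (11) and Lemma 4.2.

For the other parts, write $\Phi=\Phi(N)$. We will use the monotonicity of $s\coth s$ and the bounds
$$\max\{m,\ 4m^2/\Lambda\}\le N\le m+4m^2/\Lambda\le5m^2. \tag{16}$$

*Lower bounds for $1-\theta_*$.* For $0<\epsilon\le\frac12$, put
$$\eta=\min\Big\{\Phi,\frac\epsilon4\Big\},\qquad \Lambda'=\Lambda+4+9\ln\frac1\epsilon,\qquad c=\frac{(1-\epsilon)^3}{1+\epsilon}\,\frac\Lambda{\Lambda'} .$$
We claim that
$$1-\theta_*\ge G(c\eta). \tag{17}$$

Consider a truncated step with $\|e\|=1$. If $D\ge2\eta$, then $1-\|e_+\|\ge\eta\ge G(c\eta)$. If $\mu q_0\ge(1-\epsilon)\eta$, the claim follows from Lemma 4.2. We may thus assume that $D<2\eta$ and $\mu q_0<(1-\epsilon)\eta$.

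Since $\eta\le\mu/\alpha$, we then have $p_0=1-\nu q_0\ge\epsilon$. From $1/p_0=\prod_j(1+\nu/\xi_j)\ge1+\nu S$ we get $S\le q_0/p_0$, and this also holds for $\nu=0$. Hence $\mu S\le\frac14$.

Each coefficient of $X_j$ in (13) is at least $\xi_j/(\xi_j+\nu)\ge p_0$. So $X\le2\eta/\epsilon\le\frac12$. Inequality (14) with $u=\bar p$ reads $1\le(1/\mu+2S)E+X$, and therefore $E\ge\mu/3$.

Let $k=\lceil\epsilon m\rceil$. By Lemma 2.1(c), the first claim of Lemma 4.1, and (12),
$$\frac1{M_{m-1}(0)}\ge\mu E\ge\frac{\mu^2}3,\qquad \frac1{M_{k-1}(0)}\le\mathcal Q[F_{k,L}^2]\le\frac{L^2X}{k^4}\le\frac{2\eta L^2}{\epsilon^5m^4}.$$
For $0\le s\le\nu$, the location of the zeros of $\varphi_l$ gives $1\le\varphi_l(-s)/\varphi_l(0)\le1/p_0\le1/\epsilon$. By (11) and (16), $\eta\le5m^2/\kappa$. It follows that
$$\frac{M_{m-1}(s)}{M_{k-1}(s)}\le\frac{6\eta\kappa^2}{\epsilon^7m^4}\le\frac{30\exp(\Lambda)}{\epsilon^7}\qquad(0\le s\le\nu).$$

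In Lemma 4.3, discard the terms with $1\le j<k$, and write the initial $1$ as $\frac{1-\epsilon}{1+\epsilon}\coth(\frac14\ln\epsilon^{-2})$. There remain $m'=m-k+1$ hyperbolic cotangents, where $(1-\epsilon)m\le m'\le m$. Their arguments sum to at most $\Lambda'/4$. Since $\coth$ is convex and decreasing on $(0,\infty)$,
$$(L+s)\operatorname{tr}(J+sI)^{-1}\ge\frac{1-\epsilon}{1+\epsilon}\,m'\coth\frac{\Lambda'}{4m'}\ge\frac{1-\epsilon}{1+\epsilon}\Big(\frac{m'}m\Big)^2\frac\Lambda{\Lambda'}N\ge cN .$$

If $\nu>0$, integration over $[0,\nu]$ gives $\ln(1/p_0)\ge cN\ln(\beta/L)$, that is, $q_0\ge f(\nu,cN)$. If $\nu=0$, the same conclusion follows from $q_0=\operatorname{tr}J^{-1}$. By concavity and (11),
$$\mu q_0\ge c\mu f(\nu,N)\ge c\Phi\ge c\eta .$$
Lemma 4.2 now proves (17).

With $\epsilon=\frac12$, we have $\eta\ge\Phi/8$ and $c\ge1/140$. This gives the lower bound in (b). For large $\Lambda$, take $\epsilon=1/\Lambda$. Then $\Phi\le5m^2/\kappa=O(\exp(-\Lambda))$, so $\eta=\Phi$, while $c=1-O(\ln\Lambda/\Lambda)$. This gives the lower bound in (c).

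*Upper bounds for $1-\theta_*$.* Let $\Lambda$ be large. If $(1-1/K)^N\le1/\Lambda$, then (3) gives
$$1-\theta_*\le\mu/\alpha\le\Phi/(1-1/\Lambda).$$
Otherwise, we use $1-s^N\ge Ns^{N-1}(1-s)$ with $s=1-1/K$, together with $(K-1)\alpha/\mu=\kappa-1$. This gives
$$\Phi\ge\frac{N}{(\kappa-1)\Lambda}.$$
Apply Lemma 4.4 with $2m\chi=\Lambda-2\ln\Lambda$. Then $1\le N_\chi/N\le\Lambda/(\Lambda-2\ln\Lambda)$. Since $m^2\exp(\Lambda)=3m^2+\kappa=O(\kappa-1)$,
$$\zeta=O\Big(\frac N{(\kappa-1)\Lambda^2}\Big)=O\Big(\frac\Phi\Lambda\Big).$$
Consequently,
$$1-\theta_*\le\Phi(N_\chi)+\frac\zeta2\le\frac{N_\chi}N\Phi+\frac\zeta2=\Big(1+O\Big(\frac{\ln\Lambda}\Lambda\Big)\Big)\Phi .$$
This completes (c). It also proves (b) when $\Lambda$ exceeds an absolute constant $\Lambda_0$.

If $\Lambda\le\Lambda_0$, then (16) gives $N/K\ge N/\kappa\ge4\exp(-\Lambda_0)/\Lambda_0$. So $\Phi$ is at least a constant multiple of $\mu/\alpha$, and $1-\theta_*\le\mu/\alpha$ completes the first form of (b).

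Finally, $1-(1-1/K)^N\asymp\min\{1,N/K\}$, and hence $1/\Phi\asymp(\alpha+L/N)/\mu$. With (16), this gives the second form. $\square$

By part (a), the RCG method reduces the Euclidean error by a factor of at most $1-G(\mu/\beta)$ at every outer step, however the numbers $m\ge1$ are chosen. Part (c) says that, to leading order, $m$ inner CG steps are worth $N$ inner Richardson steps of length $1/\beta$ in the worst case.

The theorem also covers the ordinary CG method. For $\nu=0$, $\Lambda\to\infty$ and $\Lambda=o(m)$, it gives
$$1-\theta_*\sim\frac{4m^2}{\kappa\ln(\kappa/m^2)}.$$
The corresponding quantity in the $A$-norm is $1-1/T_m(\frac{\kappa+1}{\kappa-1})\sim2m^2/\kappa$. In this regime the Euclidean norm therefore costs an unavoidable logarithmic factor.

We next ask when the inner error disappears from $\theta_*$ completely.

**Theorem 4.2.** *Let $\nu>0$.*

*(a) If $m\ge2\lceil\sqrt K\rceil+\tau^{-1}\ln\dfrac{12\alpha}{\mu P^3}$, then $\theta_*=P$.*

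*(b) If $\theta_*=P$, then $\rho^m\le\dfrac{78\,\mu\, m^4}{\alpha(K-1)^2}$.*

*Consequently, as $\ell=\ln(\alpha/\mu)\to\infty$, the least $m$ with $\theta_*=P$ is $\tau^{-1}(\ell+O(\ln\ell))$, uniformly in $K\ge2$.*

*Proof.* (a) Consider a truncated step, and write $t=\lambda+\nu$. We have
$$e_+=(\nu I+A)^{-1}(\nu e+p(A)r). \tag{18}$$
With $Y=\mathcal I[(t^2-\alpha^2)/(t^2\lambda^2)]\ge0$, this gives
$$P^2\|e\|^2-\|e_+\|^2=P^2Y-\mathcal I\Big[\frac{2\nu p}{t^2\lambda}+\frac{p^2}{t^2}\Big].$$
From $1=p+tq$ and the orthogonality of $p$,
$$\mathcal I[p/t]=\mathcal I[p^2/t]\ge0,\qquad \mathcal I[p/t^2]=\mathcal I[p^2/t^2]+q(-\nu)\,\mathcal I[p/t],$$
where $q(-\nu)=\sum_j1/(\xi_j+\nu)>0$. Since $\frac\nu{t^2\lambda}=\frac1{\nu\lambda}-\frac1{\nu t}-\frac1{t^2}$, we conclude that
$$P^2\|e\|^2-\|e_+\|^2\ge P^2Y-\frac2\nu\,\mathcal I[p/\lambda]. \tag{19}$$

Let $k=\lceil\sqrt K\rceil$, $m_1=m-2k+1$ and $g=(1-\lambda/\mu)F_{k,L}(\lambda)^2$. Then $\deg g\le m$ and $g(0)=1$. By orthogonality and the Cauchy–Schwarz inequality,
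$$\mathcal I[p/\lambda]=\mathcal I[pg/\lambda]\le\mathcal I[p^2/t]^{1/2}\,\mathcal I[tg^2/\lambda^2]^{1/2}.$$
By (12), $F_{k,L}(\lambda)\le\min\{1,2\alpha/t\}$ on $[\mu,L]$. As $(t-\alpha)^2\le t^2-\alpha^2$, it follows that
$$\mathcal I[tg^2/\lambda^2]\le8\alpha^3Y/\mu^2 .$$

Let $R(t)$ be the Chebyshev polynomial of degree $m_1$ for $[\alpha,\beta]$, scaled so that $R(0)=1$. Then $|R|\le2\rho^{m_1}$ on that interval. In Lemma 2.1(b), compare $p$ with $(1-t/\alpha)F_{k,\beta}(t)^2R(t)$. Since $F_{k,\beta}(t)\le\alpha/t\le1$ and $t\ge\lambda$,
$$\mathcal I[p^2/t]\le4\alpha\rho^{2m_1}\,\mathcal I[(t-\alpha)^2/t^4]\le4\alpha\rho^{2m_1}Y .$$
The term subtracted in (19) is thus at most $8\sqrt2\,\alpha\rho^{m_1}Y/(\mu P)$. By the hypothesis on $m$, this does not exceed $P^2Y$. Together with (3), this proves (a).

(b) Take $\chi=1/m$ in Lemma 4.4. Then $N_\chi\le3m^2$ and $\zeta\le156m^4/(\kappa-1)^2$. If $\theta_*=P$, then
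$$(P+\mu\rho^m/\alpha)^2\le P^2(1+\zeta),$$
and so $2\mu\rho^m/\alpha\le\zeta$. Substituting $\kappa-1=(K-1)\alpha/\mu$ proves (b).

For $K\ge2$, the quantity $\tau\lceil\sqrt K\rceil$ is bounded, and $(K-1)^{-1/2}=\sinh(\tau/2)\le\tau$. Also, $P\to1$ as $\ell\to\infty$. So (a) shows that $m\tau\ge\ell+O(1)$ is sufficient. Part (b) shows that $(m\tau)^4\exp(m\tau)\ge\exp(\ell)/78$ is necessary, which forces $m\tau\ge\ell-4\ln\ell-\ln78$ for $\ell\ge1$. $\square$

There is also an elementary additive bound, valid for all parameters. By Lemma 2.1(b),
$$\mathcal I[p^2/t^2]\le4\rho^{2m}\,\mathcal I[1/t]/\alpha\le4\rho^{2m}L^2\|e\|^2/(\alpha\beta).$$
So (18) gives $\theta_*\le P+2L\rho^m/\sqrt{\alpha\beta}$, whose second term is that of $\theta_{\rm BZ}$ divided by $K$.

## 5. Numerical Results

Table 5.1 evaluates the conditions in (2), (10) and Theorem 4.2(a) for $L=1$ and $\mu=10^{-8}$. Its entries are values of these formulas and do not come from computer runs of the method. Each entry is the least number of inner steps that meets the stated condition.

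**Table 5.1.** Numbers of inner CG steps for $\kappa=10^8$.

| $\nu$ | $\delta_{\rm BZ}<1$ | $\delta_*=P$ | $\theta_{\rm BZ}<1$ | $\theta_*<1$ | condition of Theorem 4.2(a) |
|---|---|---|---|---|---|
| $10^{-2}$ | 85 | 12 | 108 | 1 | 104 |
| $10^{-3}$ | 248 | 53 | 357 | 1 | 286 |
| $10^{-4}$ | 726 | 222 | 1186 | 1 | 785 |

In each row, both worst-case factors already equal the factor $P$ of exact inner solves before the corresponding bound in (2) falls below one.
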